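# Greed Helps Too: Masked Sparse Coding Recovers the Dictionary at Every Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Masked sparse coding learns a dictionary by decoding a signal from some of its coordinates and predicting the others. It was proposed for the over-realized setting, in which the learned dictionary has more atoms than the ground truth, and the ground truth is known to minimize its loss asymptotically as the noise vanishes. A wide dictionary, however, can span every signal subspace without containing any true atom. We show that the masked loss nevertheless forces recovery, provided that the decoder is greedy and the mask is resampled. For typical ground truths and $k$-sparse signals, every dictionary with noise-normalized excess loss $\Delta$ contains every true atom up to squared error $O(\Delta^{2/(k-1)}+\sigma^2)$, where $\sigma$ is the noise level. The bound places no condition on the width or the conditioning of the learned dictionary, and the exponent $2/(k-1)$ is optimal. Both ingredients are needed: with one fixed mask, or with exhaustive decoding, there is an asymptotic minimizer that misses every true atom by a constant.

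## 1. Introduction

In sparse coding we observe signals $y=Az+\epsilon$, where $A\in\mathbb R^{d\times p}$ is an unknown dictionary, $z$ is $k$-sparse and $\epsilon$ is noise. Since $p$ is rarely known, one often fits an *over-realized* dictionary $B$ with $p'>p$ columns, hoping to find the atoms of $A$ among them.

Chidambaram, Wu, Cheng and Ge (2023) showed that the usual reconstruction loss can prefer a wide $B$ that fits the noise. They proposed running orthogonal matching pursuit (OMP) on a subset of the coordinates of $y$ and scoring its prediction of the remaining ones. They proved that $A$ minimizes this masked loss asymptotically as the signal-to-noise ratio grows.

That theorem exhibits one good asymptotic minimizer, and there is a reason to expect bad ones. The signals lie near the subspaces $\operatorname{span}(A_S)$ with $|S|=k$. The vectors $A_i\pm A_j$ contain a basis of each of these subspaces, yet none of them is a true atom. A loss that depends only on the subspaces cannot tell this dictionary from $A$.

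The algorithm of Chidambaram et al. has two features that play no essential part in their theory. OMP serves as a tractable substitute for exhaustive search. A new mask is drawn at each iteration so that gradients reach all rows of $B$. This leads us to ask:

> *Do greedy decoding and mask resampling change which dictionaries minimize the masked loss? Can they single out the true atoms at widths where the signal subspaces do not?*

### 1.1 Main Contributions and Outline

The answer to both questions is yes. Section 2 sets up the problem, and Section 3 states three theorems.

Theorem 3.2 bounds the recovery error of an **arbitrary** dictionary by its excess masked loss. For Gaussian ground truths, the constants are polynomial in $d$ and $p$ and do not involve $p'$. In particular, every asymptotically minimizing sequence recovers all atoms, however fast its width grows.

Theorem 3.6 shows that neither feature can be dropped. The table records whether all asymptotic minimizers recover $A$.

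| | One fixed mask | Resampled masks |
|---|---|---|
| Exhaustive decoding | no | no |
| OMP | no | **yes** |

So replacing OMP by an exact solver of the decoding problem destroys identifiability. Finally, Theorem 3.7 shows that the exponent in Theorem 3.2 is optimal for every $k\ge2$. Full proofs are in Appendix A.

### 1.2 Related Work

**Over-Realized Sparse Coding.** Classical guarantees take $p'=p$; see Gribonval et al. (2015). Garfinkle and Hillar (2019) allow $p'>p$, but the number of atoms they certify decreases linearly in $p'-p$. Sulam et al. (2022) treat noiseless data and bound the recovery error by a one-atom reconstruction risk with a coherence-dependent offset. Peng et al. (2026) obtain recovery from noiseless data with constants independent of the width, assuming that the *learned* dictionary satisfies a lower restricted isometry property. That assumption excludes dictionaries such as $\{A_i\pm A_j\}$ in advance. In our result the objective itself excludes them.

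**Masked Prediction.** The decomposition of a masked loss into prediction risk and noise appears in Batson and Royer (2019) and Chidambaram et al. (2023). We take the comparison with a support oracle from the latter. Liu et al. (2022) study identifiability from masked prediction in hidden Markov models. Cai and Shi (2026) study how the mask distribution controls recovery of a joint law under log loss. Medina Moreira et al. (2026) find that resampling lowers the sample complexity of a one-unit autoencoder. The role of resampling here is different, as it persists with infinite data.

**Techniques.** Our analysis of OMP on specific dictionaries follows the incoherence arguments of Tropp (2004) and Cai and Wang (2011). Theorem 3.2 uses an exchangeable pair (Stein, 1986) and a shifted form of a stability inequality from phase retrieval (Candès et al., 2013; Eldar and Mendelson, 2014). We verify that inequality by the small-ball method (Koltchinskii and Mendelson, 2015).

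## 2. Preliminaries and Setup

**Notation.** The columns $a_1,\dots,a_p$ of $A$ have unit norm, and $V_S=\operatorname{span}\{a_j:j\in S\}$. A *mask* is a set $M\subset[d]$ of $m\ge d/2$ visible coordinates. Its complement $H$ has size $h=d-m\ge1$. We write $x(\ell)$ for a coordinate of $x$ and $P_T$ for restriction to $T\subset[d]$, and we set
$$\langle x,x'\rangle_T=\frac d{|T|}\sum_{\ell\in T}x(\ell)x'(\ell),\qquad \|x\|_T^2=\langle x,x\rangle_T .$$
The letters $c,C$ denote positive universal constants.

### 2.1 Background on Masked Sparse Coding

Throughout, $k\ge2$ and $y=Az+\epsilon$. The support $S$ of $z$ is a random $k$-subset of $[p]$. Given $S$, we have $z_S\sim\mathcal N(0,I_k)$, and $\epsilon\sim\mathcal N(0,\sigma^2I_d)$ is independent of $z$, with $\sigma>0$. The mask is drawn independently and uniformly from a family $\mathcal M$.

A decoder sees $u=P_My$ and returns a combination $\hat y$ of at most $k$ columns of $B$. Write $F(u)=P_H\hat y$. The masked loss is
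$$L(B)=\mathbb E\|P_Hy-F(u)\|^2 .$$
An oracle that also knows $S$ predicts $\mathbb E[P_Hy\mid u,M,S]=G_\sigma u$, where
$$U=P_MA_S,\qquad G_\sigma=P_HA_S(U^\top U+\sigma^2I)^{-1}U^\top .$$
Let $L^*$ be the loss of this oracle. By orthogonality, the *normalized excess loss* satisfies
$$\Delta(B):=\frac{L(B)-L^*}{\sigma^2}=\frac1{\sigma^2}\,\mathbb E\|F(u)-G_\sigma u\|^2. \tag{2.1}$$
Chidambaram et al. fix the noise and let the signal grow. In that scaling, with unit noise, $\Delta$ is simply the excess over the oracle. Whenever $\Delta(A)\to0$ as $\sigma\to0$, their notion of an asymptotic minimizer therefore means $\Delta(B)\to0$.

The loss does not depend on the scale of the columns of $B$, so we normalize them when measuring recovery:
$$d_R(A,B)=\frac1p\sum_i\min_{j,\pm}\|a_i\pm B_j\|^2,\qquad d_\infty(A,B)=\max_i\min_{j,\pm}\|a_i\pm B_j\|^2 .$$
The first is the error used by Sulam et al. and Chidambaram et al., and $d_R\le d_\infty\le p\,d_R$.

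### 2.2 Decoding via Orthogonal Matching Pursuit

OMP ignores atoms with $P_Mb=0$ and starts from the residual $r=u$. In each of $k$ steps it selects the atom with the largest *score* $|\langle r,P_Mb\rangle|/\|P_Mb\|$, breaking ties by index. It then refits $u$ by least squares on all selected atoms. It stops early if all scores vanish. This is standard OMP on $P_MB$ with its columns normalized after masking, and our proofs use this normalization.

The *exhaustive* decoder instead minimizes $\|y-\hat y\|_M$ over all combinations of at most $k$ atoms. The decoder is OMP unless we say otherwise.

### 2.3 Conditions on the Data-Generating Process

**Definition 2.1 (Regular mask).** Let $\kappa\in(0,1]$ and $\delta=\kappa/48$. A mask is *$\kappa$-regular* if, for all $2k$-sparse $w,w'$ and all $\tau\in\mathbb R$, the vectors $x=Aw$ and $x'=Aw'$ satisfy
$$(1-\delta)\|w\|^2\le\|x\|_T^2\le(1+\delta)\|w\|^2\quad\text{for }T\in\{M,H\}, \tag{2.2}$$
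$$\frac dh\sum_{\ell\in H}|x(\ell)x'(\ell)-\tau|\ge\kappa\|x\|_M\|x'\|_M . \tag{2.3}$$

The first condition is the restricted isometry property on both sides of the mask. The second says that the entrywise product of two sparse signals is far from constant.

**Definition 2.2 (Incoherence).** Vectors $v_i$ are *$\mu$-incoherent on $M$* if $|\langle v_i,v_j\rangle_M-\mathbf 1\{i=j\}|\le\mu$ for all $i,j$.

## 3. Main Results

Our first result makes assumptions only on the data and the masks.

**Assumption 3.1.** There are $\alpha,q>0$ and $\kappa\in(0,1]$ such that, with $\gamma=\kappa h\alpha^2/d^2$:

1. Every entry of $A$ has absolute value at least $\alpha$.
2. For each $i\in[p]$ there are two supports, each of probability at least $q$, whose intersection is $\{i\}$.
3. All but a $\gamma/500$ fraction of the $m$-subsets of $[d]$ are $\kappa$-regular and belong to $\mathcal M$.

**Theorem 3.2 (Recovery at Every Width).** *Under Assumption 3.1, for every $\sigma>0$, every $p'$ and every $B\in\mathbb R^{d\times p'}$ with unit columns,*
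$$d_\infty(A,B)\le\frac C{\gamma^2}\left[k\left(\frac{d^2\,\Delta(B)}{q\gamma^3}\right)^{2/(k-1)}+d\sigma^2\right].$$

**Proof Sketch.** Moving the input toward the atom that OMP selects first does not change the run. So the prediction is affine in that direction, however large $B$ is. If the prediction matches the oracle at the scale of the noise, then the hidden part of the first atom must be what the oracle would predict from its visible part.

Now suppose that $B$ misses a true atom $a$, and take two supports that share only $a$. Signals close to $a$ from the two supports select atoms that are almost tied as best approximations of $a$. On the hidden coordinates, these atoms follow different subspaces. We swap one visible coordinate with one hidden coordinate and keep the better of the two atoms. On average, this strictly improves the relative approximation error of $a$. But the new mask has the same law as the old one, so no average improvement is possible.

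**Remark 3.3.** Suppose that $A$ is a column-normalized Gaussian matrix, $\mathcal M$ consists of all masks, and $Ck\log(pd)\le h\le d/2$. Then parts 1 and 3 of the assumption hold with high probability, with $1/\gamma$ polynomial in $p$ and $d$ (Lemma A.4). For uniform supports with $p\ge2k-1$, part 2 holds with $q^{-1/(k-1)}\le p^2$. The prefactors in Theorem 3.2 are then polynomials whose degree does not depend on $k$.

To apply the theorem to minimizers, we compare them with the ground truth.

**Corollary 3.4.** *Suppose in addition that $a_1,\dots,a_p$ are $1/(8k)$-incoherent on every $M\in\mathcal M$, and that $\sigma\le1$. Then $\Delta(A)\le Ck^3d^{3/2}\sigma$. Hence, for $t\ge0$, every $B$ of any width with $L(B)\le L(A)+t\sigma^2$ satisfies*
$$d_\infty(A,B)\le K\,(t+\sigma)^{2/(k-1)},$$
*where $K$ is polynomial in $d$, $1/\gamma$ and $q^{-1/(k-1)}$.*

Our remaining results show what cannot be improved. They hold under the following condition.

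**Assumption 3.5.** There is a unit vector $a_0$ such that, on every $M\in\mathcal M$, the vectors $a_0,a_1,\dots,a_p$ are $\mu$-incoherent with $\mu=c_0/k^2$, where $c_0$ is a small universal constant. Moreover, $\langle a_i,a_j\rangle_M\ne0$ for all $i,j\in[p]$ and $M\in\mathcal M$.

By Lemma A.4, Gaussian dictionaries with $d\ge Ck^4\log(pd)$ satisfy this together with Assumption 3.1, once a vanishing fraction of the masks is discarded.

**Theorem 3.6 (Greed and Resampling Are Both Needed).** *Under Assumption 3.5, fix $M_0\in\mathcal M$. There is a dictionary $B$ with $2p(p-1)$ columns, independent of $\sigma$, such that every true atom has squared distance at least $1/12$ from every column and its negative. In particular $d_R(A,B)\ge1/12$. Nevertheless, $\Delta(B)=O(\sigma)$ as $\sigma\to0$ in both of the following settings:*

1. *OMP with the single mask $M_0$;*
2. *exhaustive decoding with any distribution of masks on $\mathcal M$.*

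**Proof Sketch.** We tilt each true atom toward each other atom by the same angle, measured on $M_0$. The tilted atoms contain a basis of every $V_S$, which is all that the exhaustive decoder needs. Because the angles are exactly equal, OMP also finds such a basis on $M_0$. These exact ties are what resampling breaks.

Thus $B$ has the same asymptotic optimality property that Chidambaram et al. establish for $A$ with a fixed mask.

**Theorem 3.7 (The Exponent Is Optimal).** *Under Assumption 3.5, there are $K,\theta_0>0$ with the following property. For all $0<\theta\le\theta_0$ and $0<\sigma\le1$, some dictionary $B$ satisfies*
$$\Delta(B)\le K(\theta^{k-1}+\sigma),\qquad d_\infty(A,B)\ge\theta^2/4 .$$

**Proof Sketch.** We replace $a_1$ by atoms at angle about $\theta$ from it. This disturbs only the signals within angle $O(\theta)$ of $a_1$, which have probability $O(\theta^{k-1})$. We send those signals to one decoy atom. The resulting error is repaired at the second step by a fine net of atoms that other signals do not use.

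For a fixed instance satisfying both assumptions, Theorems 3.2 and 3.7 determine the worst-case error over all widths up to constants. There are $K',t_0>0$ such that
$$\sup\{d_\infty(A,B):\Delta(B)\le t\}\asymp t^{2/(k-1)}\qquad\text{for }K'\sigma\le t\le t_0 .$$

## 4. Conclusion

Masked sparse coding identifies the true atoms at every width, through an interaction between the greedy first step and the variation of the mask. Theorem 3.2 uses only the first selection of OMP and the fact that later steps depend on the input through the residual. It therefore also covers matching pursuit, orthogonal least squares, and OMP run for any positive number of steps.

Our results concern the population loss at low noise, and we have not optimized the polynomial prefactors. As in earlier work, recovery means that $B$ contains the true atoms; it may contain others too. Theorem 3.6 concerns asymptotic minimizers and does not locate the exact minimizers at positive noise. Finite-sample guarantees and the behavior of gradient descent remain open.

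## A. Full Proofs

When $U$ has full column rank, let $\Pi=A_SU^+P_M$. This is the $\langle\cdot,\cdot\rangle_M$-orthogonal projection onto $V_S$. We have
$$P_H\Pi=G_0P_M,\qquad G_0-G_\sigma=\sigma^2P_HA_S(U^\top U+\sigma^2I)^{-1}U^+. \tag{A.1}$$

### A.1 Proof of Theorem 3.2

Fix $a=a_i$, and let $S_1,S_2$ be the two supports given by Assumption 3.1. Put $\eta=\gamma/10^4$ and
$$\theta=\min_{b\in B,\,t\in\mathbb R}\|a-tb\|\le1 .$$
Since $\min_{j,\pm}\|a\pm B_j\|^2\le2\theta^2$, it suffices to bound $\theta$, and we may assume $\theta>0$. For each mask define
$$n=n(M)=\|a\|_M^2,\qquad f=f(M)=\min_{b\in B,\,t\in\mathbb R}\|a-tb\|_M^2 .$$
We always have $f\le n\le2$ and $f\le2\theta^2$.

Let $M$ be regular and $S\in\{S_1,S_2\}$. For an atom $b$ with $P_Mb\neq0$, let $e=a-tb$ with $t=\langle a,b\rangle_M/\|b\|_M^2$. We say that $b$ *certifies* $(M,S)$ if
$$\|e\|_M^2\le f+\eta\theta^2\qquad\text{and}\qquad\|e-\Pi e\|_H\le\eta\theta. \tag{A.2}$$
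The first lemma shows that a missing certificate is costly. The second will show that certificates must sometimes be missing.

**Lemma A.1.** *Suppose that $M$ is regular, $P_MB\ne0$, and $\sigma\le c\eta\theta/\sqrt d$ for a sufficiently small $c$. If no atom certifies $(M,S)$, then*
$$\mathbb E\big[\|F(u)-G_\sigma u\|^2\mid M,S\big]\ge\frac{c\sigma^2\eta^2}{d^2}\left(\frac{c\eta\theta}{\sqrt k}\right)^{k-1}.$$

*Proof.* Condition on $M$ and $S$. Then $u\sim\mathcal N(0,\Sigma)$ with $\Sigma=UU^\top+\sigma^2I$, and
$$\|\Sigma^{-1/2}(Uv+r)\|\le\|v\|+\|r\|/\sigma\qquad\text{for all }v,r. \tag{A.3}$$
By (2.2), the singular values of $U$ lie in $[1/2,2]$ and $\|P_HA_S\|_{op}\le1$. So (A.1) gives $\|G_\sigma-G_0\|_{op}\le C\sigma^2$.

*Inputs near $a$.* Write $\bar a=P_Ma$ and $\omega=\eta\theta/20$. Let $R$ be the set of $u$ such that $\|\Sigma^{-1/2}u\|\le5\sqrt d$ and $\|u-\zeta\bar a\|\le\omega$ for some $\zeta\in[1,2]$. Remove from $R$ the null set on which all scores vanish.

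Suppose that $z_i\in[1,2]$, that the other coefficients are at most $\omega/(4\sqrt k)$ in absolute value, and that $\|P_M\epsilon\|\le2\sigma\sqrt d$. Since $2\sigma\sqrt d\le\omega/2$, (A.3) shows that $u\in R$ almost surely on this event. Hence
$$\mathbb P(R)\ge c\,(c\eta\theta/\sqrt k)^{k-1}. \tag{A.4}$$

*The first atom disagrees with the oracle.* For $u\in R$, let $b$ be the first selected atom. Scale it so that $\bar b=P_Mb$ is a unit vector with $\langle u,\bar b\rangle>0$. Among the lines spanned by masked atoms, $\mathbb R\bar b$ is closest to $u/\zeta$. Its distance from $\bar a$ is therefore within $2\omega$ of the minimum. This gives
$$\|e\|_M^2\le(\sqrt f+2\sqrt2\,\omega)^2\le f+\eta\theta^2 .$$
So the second condition in (A.2) must fail. We have $e-\Pi e=-t(b-\Pi b)$ with $|t|\le1$, and hence $\|P_Hb-G_0\bar b\|>\eta\theta/\sqrt d$. By the bound on $\sigma$,
$$\|P_Hb-G_\sigma\bar b\|\ge\frac{\eta\theta}{2\sqrt d}. \tag{A.5}$$

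The distance from $\bar b$ to $\mathbb R\bar a$ equals $\|e\|_M/\sqrt n\le2\theta$. Thus (A.3) gives
$$\|\Sigma^{-1/2}\bar b\|\le2+2\theta/\sigma\le4\theta/\sigma. \tag{A.6}$$

*Moving toward the first atom.* Set $\lambda=\sigma/(4\theta\sqrt d)$ and $\Phi(u)=u+\lambda\bar b$. Passing from $u$ to $\Phi(u)$ raises the score of $b$ by $\lambda$ and every other score by at most $\lambda$. So OMP selects the same first atom, with the same sign, including in the case of ties. All later residuals are unchanged. Therefore
$$F(\Phi(u))=F(u)+\lambda P_Hb. \tag{A.7}$$
Since $\Phi(u)$ determines $\bar b$, the map $\Phi$ is injective on $R$. It is a translation on each of finitely many measurable pieces, so it preserves Lebesgue measure. By (A.6) and the definition of $R$, the Gaussian density at $\Phi(u)$ is at least $\exp(-6)$ times the density at $u$.

Let $D(u)=F(u)-G_\sigma u$. By (A.5), (A.7) and a change of variables,
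$$\frac{\lambda^2\eta^2\theta^2}{4d}\,\mathbb P(R)\le\mathbb E\big[\|D(\Phi(u))-D(u)\|^2\mathbf 1_R\big]\le2(1+\exp 6)\,\mathbb E\|D(u)\|^2 .$$
Substituting $\lambda$ and (A.4) proves the lemma. ∎

Given $M$, choose $\ell\in H$ and $\ell'\in M$ independently and uniformly. Let $M'=(M\setminus\{\ell'\})\cup\{\ell\}$, and write $n',f'$ for $n(M'),f(M')$. Define the *drift*
$$\Gamma(M)=\mathbb E_{\ell,\ell'}[\,nf'-n'f\,].$$

**Lemma A.2.** *If $M$ is regular and both $(M,S_1)$ and $(M,S_2)$ are certified, then*
$$\Gamma(M)\le88\eta\theta^2-\frac{\kappa\theta^2}{32m}(n-f). \tag{A.8}$$

*Proof.* Let $e_1,e_2$ be the vectors in the two certificates, and let $\Pi_1,\Pi_2$ be the corresponding projections. Put $s=f/n$ and $Q=s(1-s)n$. By (2.2), all $x,x'\in V_{S_1\cup S_2}$ satisfy
$$|\langle x,x'\rangle_H-\langle x,x'\rangle_M|\le3\delta\|x\|_M\|x'\|_M. \tag{A.9}$$

*Replacing $e_j$ by a sparse signal.* Since $\langle e_j,a\rangle_M=\|e_j\|_M^2$, we can write $\Pi_je_j=s_ja+\xi_j$, where
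$$s\le s_j\le s+\eta\theta^2/n,\qquad\xi_j\in V_{S_j},\qquad\langle\xi_j,a\rangle_M=0 .$$
Pythagoras gives $\|\xi_j\|_M^2\le\|e_j\|_M^2-s_j^2n$. Hence
$$\rho^2:=\tfrac12\big(\|\xi_1\|_M^2+\|\xi_2\|_M^2\big)\le Q+\eta\theta^2. \tag{A.10}$$
Set $x_j=sa+\xi_j$. Then $\|x_j\|_M\le\|e_j\|_M$, $\|x_j\|_H\le2\theta$ and $\|e_j-x_j\|_H\le3\eta\theta$. By Cauchy–Schwarz,
$$\frac dh\sum_{\ell\in H}|e_j(\ell)^2-x_j(\ell)^2|\le21\eta\theta^2. \tag{A.11}$$
It follows that $\theta^2\le\|e_1\|^2\le\max(\|e_1\|_M^2,\|e_1\|_H^2)\le2f+23\eta\theta^2$. Thus
$$f\ge\theta^2/4. \tag{A.12}$$

*The two signals are separated.* The vector $\xi_j$ is the component orthogonal to $a$ of some $Aw_j$, with $w_j$ supported on $S_j\setminus\{i\}$. These two supports are disjoint, so (2.2) gives
$$\|\xi_1\pm\xi_2\|_M^2\ge(1-\delta)(\|w_1\|^2+\|w_2\|^2)\ge\frac{1-\delta}{1+\delta}\,2\rho^2\ge\rho^2 .$$
Consequently,
$$\|x_1-x_2\|_M\|x_1+x_2\|_M\ge\rho\sqrt{4s^2n+\rho^2}\ge\rho\,(s\sqrt n+\rho/2). \tag{A.13}$$

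*The swap.* Let $Y_j(\ell)=e_j(\ell)^2-s\,a(\ell)^2$ and $Z_j=d\,(Y_j(\ell)-Y_j(\ell'))$. Both $e_1$ and $e_2$ are candidates in the minimum defining $f'$. Therefore
$$m(f'-sn')\le m\eta\theta^2+\min(Z_1,Z_2)=m\eta\theta^2+\frac{Z_1+Z_2}2-\frac{|Z_1-Z_2|}2. \tag{A.14}$$

For the average of $Z_1$ and $Z_2$, note that $d\,\mathbb EY_j(\ell')=\|e_j\|_M^2-f\ge0$. Also, by (A.11),
$$d\,\mathbb EY_j(\ell)\le-s(1-s)\|a\|_H^2+2s\langle a,\xi_j\rangle_H+\|\xi_j\|_H^2+21\eta\theta^2 .$$
Applying (A.9) gives
$$\tfrac12\mathbb E(Z_1+Z_2)\le-(1-3\delta)Q+6\delta s\sqrt n\,\rho+(1+3\delta)\rho^2+21\eta\theta^2 .$$

For the difference, condition on $\ell'$. Apply (2.3) to $x_1-x_2$ and $x_1+x_2$, with $\tau=Y_1(\ell')-Y_2(\ell')$. Together with (A.11) and (A.13), this gives
$$\tfrac12\mathbb E|Z_1-Z_2|\ge\frac\kappa2s\sqrt n\,\rho+\frac\kappa4\rho^2-21\eta\theta^2 .$$

We substitute both bounds into (A.14), and use $6\delta=\kappa/8$ and (A.10):
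$$m\,\mathbb E(f'-sn')\le(m+42)\eta\theta^2-(1-3\delta)Q+\Big(1+3\delta-\frac\kappa4\Big)\rho^2\le(m+43)\eta\theta^2-\frac\kappa8Q .$$
Now multiply by $n/m$. Since $n\le2$ and $nQ=f(n-f)$, (A.12) yields (A.8). ∎

*Proof of Theorem 3.2.* Call a mask *good* if it satisfies the hypothesis of Lemma A.2 or if $P_MB=0$, and *bad* otherwise. When $P_MB=0$ we have $f=n$ and $\Gamma\le0$. So (A.8) holds for every good mask. For a bad mask we have $\Gamma\le4\theta^2$, so (A.8) holds after adding $5\theta^2$ to its right side.

Let $M$ be uniform over **all** $m$-subsets. The pair $(M,M')$ is exchangeable and $nf'-n'f$ is antisymmetric, so $\mathbb E\Gamma(M)=0$. Hence
$$\frac\kappa{32m}\,\mathbb E(n-f)\le88\eta+5\,\mathbb P(\text{bad}). \tag{A.15}$$

To bound the left side, fix any unit atom $b$. Then $n-f\ge\big(\sum_{\ell\in M}a(\ell)b(\ell)\big)^2$, and therefore
$$\mathbb E(n-f)\ge\frac{m(m-1)}{d(d-1)}\langle a,b\rangle^2+\frac{mh}{d(d-1)}\sum_\ell a(\ell)^2b(\ell)^2\ge\frac{mh\alpha^2}{d^2}.$$
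The left side of (A.15) is thus at least $\gamma/32$, which gives $\mathbb P(\text{bad})\ge\gamma/250$.

By Assumption 3.1, at least a $\gamma/500$ fraction of all masks are bad, regular and in $\mathcal M$. They make up at least that fraction of $\mathcal M$. Each of them has $P_MB\neq0$ and an uncertified support of probability at least $q$. By Lemma A.1 and (2.1), either $\theta\le C\sigma\sqrt d/\gamma$ or
$$\Delta(B)\ge\frac{cq\gamma^3}{d^2}\left(\frac{c\gamma\theta}{\sqrt k}\right)^{k-1}.$$
Solving for $\theta^2$ completes the proof. ∎

### A.2 Proof of Corollary 3.4

We first set up notation that is also used in Sections A.3 and A.4. Condition on $M$ and $S$, and let $\nu=\|\epsilon\|_M$, so that $\mathbb E\nu^3\le Cd^{3/2}\sigma^3$. Scores, angles, distances and orthogonality now refer to $\langle\cdot,\cdot\rangle_M$ unless we call them Euclidean. We regard residuals as vectors $y-\hat y$ in $\mathbb R^d$.

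As long as all selected atoms lie in $V_S$, the residual has the form
$$r=Aw+\epsilon',\qquad\operatorname{supp}(w)\subseteq S,\qquad\|\epsilon'\|_M\le\nu, \tag{A.16}$$
where $Aw$ is the component of $Az$ orthogonal to those atoms. The norm of the residual never increases.

Call a run *clean* if the selected atoms span $V_S$. The span of every dictionary below contains $V_S$, so OMP stops early with probability zero. Almost surely, then, an unclean OMP run selects an atom outside $V_S$.

**Lemma A.3.** *Let $\sigma\le1$. Suppose that $A_S$ and the selected atoms are always combinations of at most $N$ unit vectors, including the columns of $A_S$, that are $1/(2N)$-incoherent on $M$. Then*
$$\mathbb E\|F(u)-G_\sigma u\|^2\le8N\,\mathbb E\big[(\|y-\hat y\|_M^2+\nu^2)\mathbf 1\{\text{unclean}\}\big]+Ck^2\sigma^4 .$$

*Proof.* The vector $x=\hat y-\Pi y$ vanishes on clean runs, and $\|x\|_M\le\|y-\hat y\|_M+\nu$. By Gershgorin's theorem, its coefficient vector $v$ satisfies $\|v\|^2\le2\|x\|_M^2$. Hence
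$$\|F(u)-G_0u\|^2=\|P_Hx\|^2\le\|v\|_1^2\le2N\|x\|_M^2 .$$
Also $U^\top U\succeq I/4$, $\|P_HA_S\|_{op}^2\le k$ and $\mathbb E\|U^+u\|^2\le5k$. So (A.1) gives $\mathbb E\|(G_0-G_\sigma)u\|^2\le Ck^2\sigma^4$. The triangle inequality finishes the proof. ∎

Now take $B=A$. For a residual of the form (A.16), some atom in $S$ has score at least $0.84\|w\|_\infty-\nu$. Every atom outside $S$ has score at most $0.13\|w\|_\infty+\nu$. At the first wrong selection we therefore have $\|w\|_\infty\le3\nu$.

It follows that the final residual is at most $C\sqrt k\,\nu$. Some $j\in S$ is still unselected at that step, so $|z_j|=|w_j|\le3\nu$. Given $\epsilon$, this has probability at most $Ck\nu$. Lemma A.3 with $N=2k$ yields $\Delta(A)\le Ck^3d^{3/2}\sigma$. The second claim follows from Theorem 3.2, because $\Delta(B)\le\Delta(A)+t$ and $\sigma^2\le\sigma^{2/(k-1)}$. ∎

### A.3 Proof of Theorem 3.6

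Here and in Section A.4, $K$ denotes constants that may depend on $A,a_0,k$ and $\mathcal M$, but not on $\sigma$ or $\theta$. The constants in $O(\cdot)$ are universal. Lemma A.3 applies with $N=k(k+2)$.

Call an unclean run *harmless* if its final residual is at most $K\nu$ and $Az$ is within $K\nu$ of one of at most $K$ fixed proper subspaces of $V_S$. Given $\epsilon$, the second condition has probability at most $K\nu$, since $Az$ has variance at least $1/2$ in every unit direction of $V_S$. By Lemma A.3, harmless runs contribute at most $K\sigma$ to $\Delta$.

Let $\hat a_j=a_j/\|a_j\|_M$. For $j\ne i$, let $a_{j|i}$ be the normalized component of $a_j$ orthogonal to $a_i$. For $r$ as in (A.16), set $w_0=0$ and $W_i=\max_{j\ne i}|w_j|$. Incoherence gives
$$\langle r,\hat a_j\rangle_M=w_j+O(k\mu\|w\|_\infty+\nu),\qquad\langle r,a_{j|i}\rangle_M=w_j+O(k\mu W_i+\nu). \tag{A.17}$$
The second error term does not involve $w_i$, because $a_{j|i}$ is orthogonal to $a_i$.

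*The dictionary.* Working on $M_0$, take the atoms
$$b_{ij}^\pm=\cos\varphi\;\hat a_i\pm\sin\varphi\;a_{j|i},\qquad i,j\in[p],\ i\ne j .$$
Choose $\varphi\in[\pi/7,\pi/6]$ so that no atom is orthogonal to any $a_l$ with $l\in[p]$. Since $\langle a_l,a_i\rangle_{M_0}\ne0$, this excludes only finitely many values. Each line $\mathbb Rb_{ij}^\pm$ makes an angle of at least $\pi/7$ with each $a_l$. Its squared Euclidean distance from $a_l$ is thus at least $\frac12(1-\mu)\sin^2(\pi/7)\ge1/12$.

*OMP on $M_0$.* The larger of the scores of $b_{ij}^+$ and $b_{ij}^-$ is
$$\cos\varphi\,|\langle r,\hat a_i\rangle_{M_0}|+\sin\varphi\,|\langle r,a_{j|i}\rangle_{M_0}| .$$
Suppose that the winner $b_{ij}^\pm$ lies outside $V_S$. If $i\notin S$, its score is at most $\frac12\|w\|_\infty$ up to the errors in (A.17), while some atom scores at least $\frac{\sqrt3}2\|w\|_\infty$ up to those errors. So $\|w\|_\infty=O(\nu)$. If $i\in S$, then $j\notin S$ maximizes $|\langle r,a_{j|i}\rangle_{M_0}|$, and (A.17) gives $W_i=O(\nu)$. In both cases,
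$$\|r-w_ia_i\|_{M_0}\le K\nu. \tag{A.18}$$

Suppose that the first wrong selection occurs after step one. Then $r$ is orthogonal to an atom, and $a_i$ is not orthogonal to that atom. So (A.18) forces $|w_i|\le K\nu$, and hence $\|r\|_{M_0}\le K\nu$. Moreover, $Az$ is within $K\nu$ of the span of the fewer than $k$ atoms already selected. The run is harmless.

Suppose instead that it occurs at step one. By (A.18), $Az$ is within $K\nu$ of the proper subspace $V_S\cap\mathbb Ra_i$, and $y=z_ia_i+\epsilon''$ with $\|\epsilon''\|_{M_0}\le K\nu$. The preceding argument is deterministic, so we can apply it with support $\{i,j\}$ and noise $\epsilon''$. The first atom lies in $V_{\{i,j\}}$. If the second atom does too, the two span that plane and the residual is at most $K\nu$. If it does not, the residual was already at most $K\nu$. This run is also harmless, and so $\Delta(B)\le K\sigma$.

*Exhaustive decoding.* Fix any $M\in\mathcal M$. Some $k$ atoms span $V_S$, so the final residual is at most $\nu$. The span $V$ of the selected atoms is therefore within $2\nu$ of $Az$.

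If $V\ne V_S$, then $V\cap V_S$ is a proper subspace of $V_S$. By incoherence, $\|\cdot\|_M$ is a norm on $V+V_S$. So the distances to $V$ and to $V\cap V_S$ are both norms on the finite-dimensional space $V_S/(V\cap V_S)$, and they are equivalent. Thus $Az$ is within $K\nu$ of $V\cap V_S$. There are finitely many choices of $V$, so every unclean run is harmless. ∎

### A.4 Proof of Theorem 3.7

Put $\beta=1/(100k)$ and $\theta'=(1-\beta)\theta$, and take $\theta_0\le\mu$. The dictionary has four types of atoms:

1. $a_j$ for $2\le j\le p$;
2. $a_1\pm\theta a_j$ for $2\le j\le p$;
3. the decoy $b_0=a_1+\theta'a_0$;
4. $a_0+Av$, where $v$ ranges over a finite $\sigma$-net, in the $\ell_1$ norm, of the $k$-sparse vectors with $\|v\|_1\le1/10$.

On any $M\in\mathcal M$, the line of each atom makes an angle of at least $0.9\theta$ with $a_1$. Hence $d_\infty(A,B)\ge\theta^2/4$.

**Claim.** *Let $r$ be as in (A.16), and write $W=W_1$. If the selected atom lies outside $V_S$, then either*

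- *(a) $W+\theta|w_1|\le K\nu$; or*
- *(b) the atom is $b_0$, $w_1\neq0$, and $W\le4\beta\theta|w_1|$.*

*Proof.* We may assume $\nu<c\|w\|_\infty$ for a small $c$, since otherwise (a) holds. By (A.17), some atom in $V_S$ scores at least $\frac34\|w\|_\infty$. Atoms of type 4, and atoms of type 1 outside $V_S$, score at most $\frac14\|w\|_\infty$. So the winner has type 2 or 3. Such atoms score at most $|w_1|+\frac14\|w\|_\infty$, and hence $|w_1|\ge\|w\|_\infty/2$. In particular $1\in S$, and $\lambda=|\langle r,\hat a_1\rangle_M|$ lies between $0.9|w_1|$ and $1.1|w_1|$.

After normalization, an atom of type 2 equals $\cos\varphi\,\hat a_1\pm\sin\varphi\,a_{j|1}$ with $\varphi=\theta(1+O(\mu))$. The decoy has the same form with $j=0$ and $\varphi=\theta(1-\beta+O(\mu))$. We also have $\beta\theta^2/2\le\cos\theta'-\cos\theta\le\beta\theta^2$.

Subtract $\lambda\cos\theta$ from all scores, and let $E=C(\mu\theta^2\lambda+k\mu\theta W+\theta\nu)$. By (A.17):

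- every atom of type 2 outside $V_S$ scores at most $E$;
- some atom of type 2 inside $V_S$ scores at least $\theta W-E$;
- the decoy scores between $\beta\theta^2\lambda/2-E$ and $\beta\theta^2\lambda+E$.

For small $c_0$ we have $2E\le(\beta\theta^2\lambda+\theta W)/8+C\theta\nu$.

If the winner has type 2, then $\theta W$ and $\beta\theta^2\lambda/2$ are both at most $2E$. Adding these inequalities gives (a). If the winner is the decoy, then $\theta W\le\beta\theta^2\lambda+2E$, so $W\le2\beta\theta|w_1|+C\nu$. This gives (b) when $C\nu\le2\beta\theta|w_1|$, and (a) otherwise. ∎

We now consider the first wrong selection in an unclean run.

*It occurs after step one.* Then $Aw$ is orthogonal to an atom in $V_S$, which has type 1 or 2. The inner product of such an atom with $a_1$ is bounded away from zero, uniformly in $\theta$. Hence $|w_1|\le KW$. For small $\theta_0$ this excludes (b), and (a) gives $\|w\|_\infty\le K\nu$. At most $3k$ atoms lie in $V_S$, so the number of possible spans is bounded independently of $\theta$ and $\sigma$. The run is harmless.

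*It occurs at step one, in case (a).* Then $Az$ is within $K\nu$ of $V_S\cap\mathbb Ra_1$, and $y$ is within $K\nu$ of the line $\mathbb Rb_0$. The greedy step therefore leaves a residual of at most $K\nu$. The run is harmless.

*It occurs at step one, in case (b).* Let $z'$ be $z$ with its first coordinate set to zero. Then
$$Az=z_1b_0-z_1\theta'x,\qquad x=a_0-\frac{Az'}{z_1\theta'},\qquad\frac{\|z'\|_1}{|z_1|\theta'}\le\frac1{20}.$$
The component of $x$ orthogonal to $b_0$ is $x-tb_0$ with $t=O(\mu+\theta)$. It equals $(1-t\theta')(a_0+Av)$ for some $v$ supported on $S$ with $\|v\|_1\le1/10$. The first residual is therefore within $\nu+4\sigma|z_1|$ of the line spanned by an atom of type 4. The second greedy step leaves a residual no larger than this.

Case (b) requires $1\in S$ and $|z_j|\le\theta|z_1|$ for the other $k-1$ indices of $S$. By Lemma A.3, these runs contribute at most
$$K\sigma^{-2}\,\mathbb E\big[(\nu^2+\sigma^2z_1^2)(\theta|z_1|)^{k-1}\big]\le K\theta^{k-1}$$
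to $\Delta$. Adding the harmless runs gives $\Delta(B)\le K(\theta^{k-1}+\sigma)$. ∎

### A.5 Auxiliary Lemmas

**Lemma A.4.** *Let $a_0,\dots,a_p$ be independent and uniform on the unit sphere. Suppose that $Ck\log(pd)\le h\le d/2$ and $d\ge C\mu^{-2}\log(pd)$, where $0<\mu<1$. Let $\mathcal M_\mu$ be the family of masks on which these vectors are $\mu$-incoherent. With probability at least $1-C/(pd)$:*

1. *parts 1 and 3 of Assumption 3.1 hold for every $\mathcal M\supseteq\mathcal M_\mu$, with $\kappa=2^{-8}$ and $\alpha=(pd)^{-3}$;*
2. *no inner product $\langle a_i,a_j\rangle_M$ vanishes;*
3. *if also $h\le c\mu d/\log(pd)$, then $\mathcal M_\mu$ contains every mask.*

*Proof.* Obtain the vectors by normalizing the columns of a standard Gaussian matrix $X$. Statement 2 holds almost surely. Each entry of $A$ is smaller than $\alpha$ in absolute value with probability at most $C\alpha\sqrt d$, so a union bound gives part 1 of the assumption.

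For part 3, note that $\gamma\ge\kappa(pd)^{-8}$. By Markov's inequality, it suffices to show that a fixed mask fails to be regular or incoherent with probability at most $(pd)^{-9}$. For incoherence, this follows from Bernstein's inequality and a union bound over pairs.

For (2.2), we use the following result of Baraniuk et al. (2008). For fixed $\delta$ and $n\ge Ck\log p$, a standard Gaussian $n\times p$ matrix divided by $\sqrt n$ preserves the squared norms of all $2k$-sparse vectors within a factor $1\pm\delta/4$, except with probability $2\exp(-cn)$. Apply it to the rows in $M$ and to the rows in $H$. The squared column norms of $X$ then lie in $d(1\pm\delta/4)$, and (2.2) follows.

For (2.3), homogeneity lets us take $x=Xw$ and $x'=Xw'$ with $w,w'$ unit and $2k$-sparse. Since $w+w'$ and $w-w'$ are orthogonal, $x(\ell)x'(\ell)$ has the law of $\lambda g_1^2-(1-\lambda)g_2^2$ for some $\lambda\in[0,1]$ and independent standard normals $g_1,g_2$. Conditioning on the variable with the smaller coefficient gives, for every $\tau$,
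$$\mathbb P\big(|x(\ell)x'(\ell)-\tau|\le1/64\big)\le\mathbb P(g_1^2\le1/16)\le1/4 .$$

For fixed supports, these events are defined by two polynomial inequalities of bounded degree with at most $4k+1$ real parameters. Such a class has VC dimension $O(k)$ (Goldberg and Jerrum, 1995). Its empirical frequencies over $h$ independent rows are therefore uniformly within $C\sqrt{k/h}+t$ of their means, except with probability $\exp(-2ht^2)$ (Vershynin, 2018, Theorem 8.3.23, together with the bounded differences inequality).

Take $t=1/8$ and a union bound over at most $p^{4k}$ pairs of supports. Then, for all $w,w'$ and $\tau$, at least half of the terms in (2.3) exceed $1/64$. So the left side of (2.3) is at least $d/128$, while $\|x\|_M\|x'\|_M\le2d$. This proves (2.3) with $\kappa=2^{-8}$.

Finally, with the stated probability all squared entries of the vectors are at most $C\log(pd)/d$, and their Gram matrix is entrywise within $\mu/8$ of the identity. If $h\le c\mu d/\log(pd)$, then deleting any $h$ rows changes each Gram entry by at most $\mu/8$. Rescaling by $d/m\le1+2h/d$ keeps every entry within $\mu$ of the identity, which proves statement 3. ∎
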